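# Testing composite null hypotheses under hidden Markov dependence: a short proof of asymptotic FDR control

Claude

*Autonomous unpublished manuscript*

## Abstract

Replicability analysis asks which of many features carry a signal in every study. Lyu, Zhang and Cao model the $p$-values of two studies by a four-state hidden Markov model, fit it by nonparametric maximum likelihood, and threshold the fitted posterior probabilities. Their main theorem states that this procedure controls the false discovery rate (FDR) asymptotically. We give a short, self-contained proof that includes identifiability and consistency of the estimator. Consistency follows from one submultiplicative integral, without entropy rates. FDR control follows from a finite-window approximation, without comparing thresholds or rejection counts with those of an oracle. Several of the original conditions are not needed. Two supplementary results mark the limits of the theorem. The full-rank proviso under which the model is identified cannot simply be dropped. For $n$ studies and nominal level $q$, the sharp FDR bound for the pairwise e-value procedure is $nq/2$ rather than $q$.

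**Keywords:** Composite null hypotheses, consistency, false discovery rate, hidden Markov model, monotone density, replicability

## 1 Introduction

A finding replicates when it is present in each of the studies that examine it. The corresponding null hypothesis is composite, because the signal may be missing from any one study (Heller and Yekutieli, 2014; Bogomolov and Heller, 2023). In genetic applications many such hypotheses are tested together, and neighboring hypotheses are dependent.

Sun and Cai (2009) described local dependence by a hidden Markov model (HMM) and ranked hypotheses by their posterior null probabilities. Wang and Zhu (2019) applied this idea to two studies with parametric densities. Lyu, Zhang and Cao (2024), hereafter LZC, allow unknown monotone densities. Their main result, Theorem 3.3, is that the resulting two-study procedure, CoHiM, controls the FDR asymptotically.

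The proof of LZC has two parts. Consistency rests on the entropy-rate theory of Leroux (1992), which uses Kingman's subadditive ergodic theorem, and on the identification theorem of Alexandrovich et al. (2016), which uses Kruskal's theorem. The second part compares the procedure with an oracle. It shows that the rejection thresholds converge, and then argues by contradiction that the numbers of rejections and of false rejections are asymptotically equal.

Other work shortens parts of this route. Douc et al. (2011) prove consistency from the Shannon–Breiman–McMillan theorem and large deviation estimates. De Castro et al. (2017) track parameter errors through the forward and backward recursions. The closest FDR result is that of Abraham et al. (2022), for nonparametric two-state HMMs. It requires sup-norm convergence of the density estimators, which is not available here because the true densities may be unbounded or discontinuous.

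In this paper we prove the theorem from two observations.

1. The probability that some parameter in a set $U$ has a higher likelihood than the truth is bounded by an integral that is submultiplicative in the sample size. It is therefore enough to make this integral smaller than one at a single sample size, and the law of large numbers does that.
2. Each posterior probability is uniformly close to a continuous function of the parameter that involves only a fixed window of data. By stationarity, the average error of the fitted probabilities then tends to zero. This suffices because a positive fraction of the hypotheses is rejected.

Several ingredients are borrowed. The covering argument is due to Wald (1949), and the compactification follows Kiefer and Wolfowitz (1956). Submultiplicative likelihood bounds appear in Leroux (1992) and Douc et al. (2011). Fractional moments of likelihood ratios are classical (Chernoff, 1952; Wong and Shen, 1995), and Fuh et al. (2021) study them for HMMs. Identification from three consecutive observations follows Allman et al. (2009) and Gassiat et al. (2016). The forgetting estimate goes back to Baum and Petrie (1966); see also Bickel et al. (1998) and LZC. The plan of combining accurate posterior probabilities with linearly many rejections is that of Abraham et al. (2022). None of these results is assumed below, where we use only textbook probability and analysis.

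Our contributions are as follows. First, we give the short proof, which Table 1 compares with earlier tools. It consists of Section 3.1, Theorem 3.2 and Appendices A and B. Second, we remove several of the conditions of LZC. Third, we show that the theorem fails without an identifiability condition, and we correct its extension to more than two studies. These last results are proved in Appendix C and are not used in the main proof.

**Table 1.** Tools used for each part of the argument.

| Part | LZC | Other available tools | This paper |
|---|---|---|---|
| Identifiability | Cited; Kruskal's theorem | Kruskal's theorem or spectral methods | Rank of one $4\times4$ matrix |
| Consistency | Cited entropy rates; Kingman's theorem | Shannon–Breiman–McMillan theorem; large deviations | Hölder's inequality; law of large numbers |
| Fitted posteriors | Forgetting; doubly infinite sequence | Perturbation of the recursions | Forgetting; continuity on one window |
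| FDR | Convergence of thresholds and of both counts | Two states, with sup-norm convergence | One inequality and one count |

## 2 Methodology

The model and the procedures in this section are those of LZC.

### 2.1 Problem setup

Feature $j$ has $p$-values $Y_j=(Y_{1j},Y_{2j})$ and signal indicators $(\theta_{1j},\theta_{2j})$. The values $(0,0),(0,1),(1,0),(1,1)$ of the indicators are coded as $s_j=0,1,2,3$. The hypotheses are
$$H_{0j}:s_j\neq3,\qquad j=1,\dots,m.$$
The states form a stationary Markov chain with transition matrix $A=(a_{rs})$ and stationary distribution $\pi$. Given the states, the $Y_j$ are independent, with densities $f^{(s_j)}$ on $(0,1)^2$ given by
$$f^{(0)}=1,\qquad f^{(1)}=f_2(y_2),\qquad f^{(2)}=f_1(y_1),\qquad f^{(3)}=f_1(y_1)f_2(y_2).$$
Here $f_1$ and $f_2$ are non-increasing densities, taken to be left-continuous. The parameter is $\phi=(\pi,A,f_1,f_2)$. Stars mark true values, and $\mathbb P$ and $\mathbb E$ refer to $\phi^*$.

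### 2.2 Estimation and testing procedure

The likelihood is
$$p_m(\phi)=\sum_{s_1,\dots,s_m}\pi_{s_1}\prod_{j=2}^m a_{s_{j-1}s_j}\prod_{j=1}^m f^{(s_j)}(Y_j).\tag{2.1}$$
The theory of LZC concerns a maximizer $\widehat\phi_m$ of $p_m$ over a set $\Phi$ containing $\phi^*$. In $\Phi$, all entries of $A$ are positive, and $f_1,f_2$ lie in a class $\mathcal H$ of non-increasing densities such that $\sup_{f\in\mathcal H}\int_0^\delta f\to0$ as $\delta\to0$. We use only the inequality
$$p_m(\widehat\phi_m)\ge p_m(\phi^*).\tag{2.2}$$

Let $T_j(\phi)=\mathbb P_\phi(s_j\ne3\mid Y_1,\dots,Y_m)$, the statistic that LZC call rLIS. Write $T_j=T_j(\phi^*)$ and $\widehat T_j=T_j(\widehat\phi_m)$. For a level $q\in(0,1)$, sort the $\widehat T_j$ increasingly, breaking ties by index, and put
$$\widehat R=\max\Big\{0\le r\le m:\ \sum_{j=1}^r\widehat T_{(j)}\le qr\Big\}.\tag{2.3}$$
The *step-up rule*, display (2.9) of LZC, rejects the first $\widehat R$ hypotheses. Their Algorithm 1 also rejects any hypothesis tied with $\widehat T_{(\widehat R)}$. We treat both versions.

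The false discovery proportion (FDP) is the fraction of rejected hypotheses that are true, and is zero if none is rejected. The FDR is its expectation.

### 2.3 More than two studies

With $n$ studies, Algorithm 2 of LZC runs Algorithm 1 on every pair $k<\ell$ at a level $t\in[q_-,q]$, where $0<q_-<q$. Let $\widehat R^{k\ell}(t)$ be the count (2.3) and $D^{k\ell}(t)$ the rejection set. Let $W^{k\ell}(t)$ be the sum of the $\widehat R^{k\ell}(t)$ smallest statistics. The e-BH procedure (Wang and Ramdas, 2022) is applied at level $q$ to
$$e_j=\min_{k<\ell}\ (1-\widehat\pi_3^{k\ell})\,m\,I\{j\in D^{k\ell}(t)\}/W^{k\ell}(t).$$
These values are constant on $D(t)=\bigcap_{k<\ell}D^{k\ell}(t)$ and zero elsewhere. Hence the output is $D(t)$ if
$$W^{k\ell}(t)\le q(1-\widehat\pi_3^{k\ell})|D(t)|\quad\text{for all }k<\ell,\tag{2.4}$$
and is empty otherwise. The algorithm takes the largest $t$ satisfying the stronger condition
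$$t\widehat R^{k\ell}(t)\le q(1-\widehat\pi_3^{k\ell})|D(t)|\quad\text{for all }k<\ell,\tag{2.5}$$
or $t=q$ if there is none.

## 3 Theory

### 3.1 Notation

We enlarge $\Phi$ to a compact space $\overline\Phi$. In it, $A$ is any stochastic matrix, $\pi$ is any stationary distribution of $A$, and $f_1,f_2$ are any non-negative, non-increasing, left-continuous functions on $(0,1)$ with integral at most one. Missing mass is placed at $0$, so that every $\phi\in\overline\Phi$ defines an HMM. We use the metric
$$\|\pi-\pi'\|+\|A-A'\|+\sum_{i=1}^2\int_0^1y\,|f_i(y)-f_i'(y)|\,dy.$$

Monotonicity gives $f_i(y)\le1/y$. Helly's selection theorem, Fatou's lemma and bounded convergence therefore show that $\overline\Phi$ is compact. Applied along subsequences, they also show that convergence in $\overline\Phi$ implies convergence of $f_i(y)$ at every continuity point of the limit. When the limit is $\phi^*$, Scheffé's lemma gives convergence of the densities in $L^1$, and hence in the Hellinger distance used by LZC.

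All suprema over parameters below are suprema of jointly Borel functions over Borel sets, so they are universally measurable.

### 3.2 Consistency of the maximum likelihood estimator

LZC assume the following.

- **(C1)** $\phi^*$ is interior to $\Phi$.
- **(C2)** Near $\phi^*$, all entries of $\pi$ and $A$ are at least some $\varepsilon\in(0,1/4]$, and $\pi_3<1-q$. Moreover, both $f_i(0+)$ exceed
$$c(\varepsilon,q)=\frac{1-2\varepsilon+\{(1-2\varepsilon)^2+4(1-3\varepsilon)\varepsilon^3q/(2-q)\}^{1/2}}{2\varepsilon^3q/(2-q)}.$$
- **(C3)** Each $\log f^{(s)}(Y_1;\phi^*)$ is integrable.
- **(C4)** The supremum of $\log^+f^{(s)}(Y_1;\phi)$ over a neighborhood of $\phi^*$ is integrable.
- **(C5)** Given any state, with positive probability the ratios $f^{(r)}(Y_1;\phi)/f^{(s)}(Y_1;\phi)$ are bounded near $\phi^*$.

They also require the transition matrix to have full rank when they identify the model in their Section 3.1. We need only the following.

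- **(A1)** For some $\varepsilon>0$, all $a^*_{rs}\ge\varepsilon$, and $f_i^*(0+)>2/(\varepsilon^2q)$ for $i=1,2$.
- **(A2)** $\int_0^1(1+f_i^*)|\log f_i^*|<\infty$ for $i=1,2$.
- **(A3)** $A^*$ has full rank.

Condition (C2) implies (A1), because
$$c(\varepsilon,q)\ge\frac{(1-2\varepsilon)(2-q)}{\varepsilon^3q}\ge\frac{2}{\varepsilon^2q}.$$
Condition (C3) then implies (A2), because the density of $Y_{i1}$ is at least $\varepsilon(1+f_i^*)$.

**Theorem 3.1.** *Assume (A1)–(A3), and let $U_*$ be an open neighborhood of $\phi^*$ in $\overline\Phi$. Then*
$$\mathbb P\Big\{\sup_{\phi\notin U_*}p_m(\phi)\ge p_m(\phi^*)\Big\}\to0$$
*exponentially fast. In particular, every estimator satisfying (2.2) converges to $\phi^*$ almost surely.*

### 3.3 Oracle FDR control and the cost of estimation

Let $\Delta_m=m^{-1}\sum_{j=1}^m|\widehat T_j-T_j|$. When $\widehat\phi_m=\phi^*$, the next bound is the usual oracle guarantee.

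**Theorem 3.2.** *For any estimator and any $m$, the step-up rule satisfies*
$$\mathrm{FDR}\le q+\mathbb E\min\Big\{1,\frac{m\Delta_m}{\widehat R\vee1}\Big\}.$$

*Proof.* The rejection set $D$ is a function of the data, so
$$\mathbb E(\mathrm{FDP}\mid Y_1,\dots,Y_m)=\frac1{|D|\vee1}\sum_{j\in D}T_j.\tag{3.1}$$
This is at most $1$. By (2.3), the sum is at most $q\widehat R+m\Delta_m$. ∎

### 3.4 Asymptotic FDR control

The following is the main theorem. It contains Theorem 3.3 of LZC.

**Theorem 3.3.** *Assume (A1)–(A3), and let $\widehat\phi_m\in\overline\Phi$ satisfy (2.2). Then both the step-up rule and Algorithm 1 of LZC satisfy*
$$\limsup_{m\to\infty}\mathrm{FDR}\le q.$$
*For the step-up rule, the conclusion holds under (A1) alone for every estimator that converges to $\phi^*$ in probability.*

LZC do not repeat the full-rank proviso in their theorem statements, although their consistency proof uses identifiability. We read it as a standing assumption, since the theorem is false if it is simply omitted.

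**Proposition 3.1.** *For every $q\le1/2$ there are a class $\mathcal H$ as in Section 2.2 and a parameter $\phi^*$ satisfying (C1)–(C5), with $A^*$ of rank one, such that the maximum likelihood procedure has $\liminf\mathrm{FDR}>q$.*

Theorem 3.4 of LZC asserts that Algorithm 2 also has asymptotic level $q$. This is not true in general for $n\ge3$. The correct bound is as follows.

**Theorem 3.4.** *Suppose that every pair among $n$ studies follows the model of Section 2.1, satisfies (A1)–(A3) with $q_-$ in place of $q$, and is fitted subject to (2.2). Then Algorithm 2 of LZC satisfies*
$$\limsup_{m\to\infty}\mathrm{FDR}\le nq/2.$$
*If $n\ge3$ and $q\le2/n$, no smaller bound is valid, even with full-rank transition matrices and all the hypotheses of Theorem 3.4 of LZC.*

## 4 Concluding remarks

The two-study guarantee needs little from the estimator. The fitted posterior probabilities need only be accurate on average, and no rate of convergence is required. Conditions (C4) and (C5), the restriction $\pi_3<1-q$ and the uniform integrability of $\mathcal H$ play no role. Moreover, any fit that reaches the likelihood of the true parameter is covered. We do not address whether a given run of the EM algorithm does so.

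For $n$ studies, running the pairwise procedure at nominal level $2q/n$ restores asymptotic control at level $q$. It would be useful to find a less conservative correction that keeps the quadratic computational cost.

## A Proof of main results

### A.1 Proof of Theorem 3.1

Call $\phi=(\pi,A,f_1,f_2)\in\overline\Phi$ *equivalent to $\phi^*$* if, for some stationary distribution $\nu$ of $A$, the parameter $(\nu,A,f_1,f_2)$ gives $(Y_1,Y_2,Y_3)$ its true law.

**Lemma A.1.** *Under (A1) and (A3), only $\phi^*$ is equivalent to $\phi^*$.*

**Step 1. A submultiplicative bound.** Let $Q_m(\phi)$ be the sum (2.1) with the factor $\pi_{s_1}$ deleted. Then $p_m\le Q_m$. Deleting one transition factor as well gives
$$Q_{k+l}(\phi;Y_1,\dots,Y_{k+l})\le Q_k(\phi;Y_1,\dots,Y_k)\,Q_l(\phi;Y_{k+1},\dots,Y_{k+l}).$$
For a Borel set $U\subseteq\overline\Phi$, integrate over the observations to define
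$$H_k(U)=\int_{(0,1)^{2k}}Q_k(\phi^*)^{2/3}\sup_{\phi\in U}Q_k(\phi)^{1/3}.$$
Markov's inequality for the cube root of the likelihood ratio, and Tonelli's theorem, give respectively
$$\mathbb P\Big\{\sup_Up_m\ge p_m(\phi^*)\Big\}\le H_m(U),\qquad H_{k+l}(U)\le H_k(U)H_l(U).\tag{A.1}$$

The integrand has an integrable bound that does not depend on $U$. Indeed, $Q_1=(1+f_1)(1+f_2)$ and $1+f_i(y)\le2/y$. So the integrand is at most a constant times a product of $2k$ one-variable functions $x^{2/3}y^{-1/3}$, where $x=1+f_i^*(y)$. If $x\le y^{-1/2}$, such a function is at most $y^{-2/3}$. Otherwise $\ell:=\log(e/y)\le1+2\log x$, and
$$x^{2/3}y^{-1/3}=(x\ell)^{2/3}(y\ell^2)^{-1/3}\le x(1+2\log x)+\frac1{y\ell^2}.$$
The right side is integrable by (A2).

**Step 2. A single parameter.** Fix $\phi$ not equivalent to $\phi^*$. Let $\mu$ be the sum, over the four initial states, of the laws of $(Y_j)_{j\ge1}$ under $\phi$. Its $k$th marginal has density $Q_k(\phi)$ on $(0,1)^{2k}$. Define $\mu^*$ in the same way from $\phi^*$.

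A finite Markov chain eventually enters a closed irreducible class. By the law of large numbers, the empirical law of the triples $(Y_j,Y_{j+1},Y_{j+2})$ then converges weakly to their stationary law in that class. This limit is the true law $\mu^*$-almost everywhere, and differs from it $\mu$-almost everywhere. Hence $\mu\perp\mu^*$.

Approximating a separating set, we obtain events $E_k\in\sigma(Y_1,\dots,Y_k)$ with $\mu(E_k)\to0$ and $\mu^*(E_k^c)\to0$. Hölder's inequality on $E_k$ and on $E_k^c$ yields
$$H_k(\{\phi\})\le4^{2/3}\mu(E_k)^{1/3}+4^{1/3}\mu^*(E_k^c)^{2/3}\to0.$$

**Step 3. Covering.** Choose $k$ with $H_k(\{\phi\})<1$. As a ball $U$ shrinks to $\phi$, we have $\sup_UQ_k\to Q_k(\phi)$ almost everywhere, by Section 3.1. Dominated convergence gives an open ball $U\ni\phi$ with $H_k(U)<1$. By (A.1), $\mathbb P\{\sup_Up_m\ge p_m(\phi^*)\}$ decays exponentially in $m$.

By Lemma A.1, every point of the compact set $\overline\Phi\setminus U_*$ has such a ball, and finitely many of them cover it. This proves the first claim. The second follows from the Borel–Cantelli lemma. ∎

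### A.2 Proof of Theorem 3.3

For an integer $L\ge1$, an index $L<j\le m-L$ and states $r,t$, let
$$\tau_j^{rt}(\phi)=\mathbb P_\phi\big(s_j\ne3\mid s_{j-L}=r,\ s_{j+L}=t,\ (Y_h)_{|h-j|<L}\big).$$

**Lemma A.2.** *If all entries of $A$ are at least $\eta>0$, then, for any data, the sixteen numbers $\tau_j^{rt}(\phi)$ differ from one another by at most $2(1-\eta)^L$.*

By Theorem 3.1, $\widehat\phi_m\to\phi^*$ in probability. Steps 1–3 use only this fact and (A1).

**Step 1. The average error vanishes.** By the Markov property, $T_j(\phi)$ is a weighted average of the $\tau_j^{rt}(\phi)$. Let $U$ be a ball around $\phi^*$ on which all transition probabilities are at least $\varepsilon/2$. When $\widehat\phi_m\in U$, Lemma A.2 gives
$$|\widehat T_j-T_j|\le4(1-\varepsilon/2)^L+\omega_j(U),\qquad\omega_j(U)=\sup_{\phi\in U}|\tau_j^{00}(\phi)-\tau_j^{00}(\phi^*)|.$$
By stationarity, $\mathbb E\,\omega_j(U)$ depends on neither $j$ nor $m$. Therefore
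$$\mathbb E\Delta_m\le\mathbb P(\widehat\phi_m\notin U)+\frac{2L}m+4(1-\varepsilon/2)^L+\mathbb E\,\omega_{L+1}(U).$$

Now $\tau_j^{00}(\phi)$ is a ratio of polynomials in the entries of $A$ and finitely many values $f_i(Y_{ih})$. Its denominator is at least $a_{00}^{2L}$. Almost surely each $Y_{ih}$ is a continuity point of $f_i^*$. So, by bounded convergence, the last term tends to zero as $U$ shrinks. Let $m\to\infty$, then shrink $U$, and then let $L\to\infty$. This gives $\mathbb E\Delta_m\to0$.

**Step 2. There are linearly many rejections.** Given the data and all other states, the probability that $s_j=s$ is proportional to $f^{(s)}(Y_j;\phi^*)$ times one or two entries of $A^*$ or $\pi^*$. These entries lie in $[\varepsilon,1]$. Averaging the conditional probabilities over the other states, we get
$$\varepsilon^2O_j\le\frac{T_j}{1-T_j}\le\varepsilon^{-2}O_j,\qquad O_j=\frac{1+f_1^*(Y_{1j})+f_2^*(Y_{2j})}{f_1^*(Y_{1j})f_2^*(Y_{2j})}.\tag{A.2}$$
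By (A1), there is $u\in(0,1)$ such that both $f_i^*$ exceed $2/(\varepsilon^2q)$ on $(0,u]$. If $Y_j\in(0,u]^2$, the odds in (A.2) are at most $q+q^2<q/(1-q)$. Hence $T_j\le q'$ for a constant $q'<q$.

Given the states, the events $\{Y_j\in(0,u]^2\}$ are independent, and by monotonicity each has probability at least $u^2$. So at least $u^2m/2$ of them occur, with probability tending to one. In that case (2.3) gives
$$\widehat R\ge\#\{j:\widehat T_j\le q\}\ge\frac{u^2m}2-\frac{m\Delta_m}{q-q'}.$$
Thus $\mathbb P(\widehat R\ge\kappa m)\to1$, where $\kappa=u^2/4$.

**Step 3. FDR control.** By Theorem 3.2, the step-up rule satisfies
$$\mathrm{FDR}\le q+\mathbb P(\widehat R<\kappa m)+\mathbb E\Delta_m/\kappa\longrightarrow q.$$

**Step 4. Ties.** This step is needed only for the version that rejects all ties.

**Lemma A.3.** *Under (A1)–(A3) and (2.2), the empirical distribution function of $\widehat T_1,\dots,\widehat T_m$ converges uniformly, in probability, to a continuous distribution function.*

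The largest group of tied statistics therefore has size $o_{\mathbb P}(m)$. Adding such a group to at least $\kappa m$ rejections changes the FDP by $o_{\mathbb P}(1)$, and hence the FDR by $o(1)$. ∎

## B Proof of lemmas

### B.1 Proof of Lemma A.1

Suppose that $(\nu,A,f_1,f_2)$ gives $(Y_1,Y_2,Y_3)$ its true law. Let $w_i$ and $w_i^*$ be the probabilities of $\theta_{i1}=1$ under $\nu$ and $\pi^*$. Equating the densities of $Y_{i1}$ gives
$$f_i^*=1-c_i+c_if_i,\qquad c_i=w_i/w_i^*.\tag{B.1}$$
By (A1), $f_i^*$ is not constant. So $c_i\ne0$ and $f_i$ is not constant. The four functions $f^{(s)}=f^{(s)}(\cdot\,;\phi)$ are therefore linearly independent. Also $f^{(r)}(\cdot\,;\phi^*)=\sum_sK_{rs}f^{(s)}$ for the invertible matrix
$$K=\begin{pmatrix}1&0\\1-c_1&c_1\end{pmatrix}\otimes\begin{pmatrix}1&0\\1-c_2&c_2\end{pmatrix}.$$

Compare the coefficients of $f^{(r)}\otimes f^{(0)}\otimes f^{(t)}$ in the two expressions for the density of $(Y_1,Y_2,Y_3)$. This gives
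$$(\nu_ra_{r0}a_{0t})_{r,t}=K^\top\operatorname{diag}(\pi^*)\,A^*\Lambda A^*K,$$
where $\Lambda=\operatorname{diag}\{1,\,1-c_2,\,1-c_1,\,(1-c_1)(1-c_2)\}$ is formed from column $0$ of $K$.

The left side has rank at most one, and every factor on the right other than $\Lambda$ is invertible. Hence $c_1=c_2=1$ and $f_i=f_i^*$. The density of $(Y_1,Y_2)$ now gives $\nu_ra_{rs}=\pi_r^*a^*_{rs}$. So $\nu=\pi^*$ and $A=A^*$. Since $A^*$ has only one stationary distribution, $\phi=\phi^*$. ∎

### B.2 Proof of Lemma A.2

Fix the data and the right endpoint $s_{j+L}=t$. The conditional probability of a path is proportional to the product of its transition and emission factors. The path is therefore a Markov chain, whose step into site $h$ has transition probabilities
$$P_h(s,s')=\frac{a_{ss'}w_h(s')}{\sum_xa_{sx}w_h(x)}\ge\eta\,\frac{w_h(s')}{\sum_xw_h(x)}.\tag{B.2}$$
Here $w_h(x)$ is the total weight of all continuations from state $x$ at site $h$, including the emission at $h$. We have $w_h(0)>0$ because $f^{(0)}=1$.

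The lower bound in (B.2) has total mass $\eta$ and does not depend on $s$. Two copies with different left endpoints can thus be coupled so that they merge with probability at least $\eta$ at each of the $L$ steps leading to site $j$. So changing $r$ changes $\tau_j^{rt}$ by at most $(1-\eta)^L$. We used only $\eta\le a_{ss'}\le1$, so the same argument, read from right to left, applies to $t$. ∎

### B.3 Proof of Lemma A.3

Extend the process to $j\in\mathbb Z$, and let $T_j^\infty=\mathbb P\{s_j\ne3\mid(Y_h)_{h\in\mathbb Z}\}$. This is also an average of the $\tau_j^{rt}(\phi^*)$. By Lemma A.2 and Step 1 of Section A.2, $m^{-1}\sum_j|\widehat T_j-T_j^\infty|\to0$ in probability. By the ergodic theorem, the empirical law of the $\widehat T_j$ converges weakly, in probability, to the law of $T_0^\infty$.

Weak convergence to a continuous distribution function is uniform. So it remains to show that $E=\{T_0^\infty=\lambda\}$ is a null event for every $\lambda$. This is an analogue of the fact that stationary laws of random matrix products do not charge hyperplanes (Furstenberg, 1963). We prove it directly.

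Let $\mathcal F_k=\sigma(Y_h:h\le k)$ and $G_k=\operatorname{diag}\{f^{(s)}(Y_k;\phi^*)\}$. By (A2), $G_k$ is almost surely invertible. Let $b_k$ be the column vector with entries
$$b_k(s)=\mathbb P(s_k=s\mid Y_{k+1},Y_{k+2},\dots)/\pi_s^*.$$
Thus $b_k(s)$ is the density of the law of $(Y_h)_{h>k}$ given $s_k=s$, with respect to its unconditional law.

By Bayes' formula, $b_{k-1}$ is a positive multiple of $A^*G_kb_k$, and the posterior of $s_0$ is proportional to $\mathbb P(s_0=s\mid\mathcal F_0)b_0(s)$. Hence, up to null sets, $E=\{v_kb_k=0\}$ for every $k\ge0$, where
$$v_0(s)=\{I(s\ne3)-\lambda\}\,\mathbb P(s_0=s\mid\mathcal F_0),\qquad v_k=v_0A^*G_1\cdots A^*G_k.$$
The row vector $v_k$ is $\mathcal F_k$-measurable. It is nonzero, because all $\mathbb P(s_0=s\mid\mathcal F_0)$ are positive and $A^*$ is invertible.

If a fixed vector $v$ satisfies $vb_0=0$ almost surely, then $\sum_sv(s)\mathbb P(Y_1\in\cdot\mid s_0=s)=0$. Linear independence of the emission densities gives $vA^*=0$, so $v=0$. Also, $v\mapsto\mathbb P(vb_0\ne0)$ is lower semicontinuous by Fatou's lemma. Its minimum $\gamma$ on the unit sphere is therefore positive.

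Since $\mathbb P(s_{k+1}=s\mid\mathcal F_k)\ge\varepsilon$, the conditional law of $(Y_h)_{h>k}$ given $\mathcal F_k$ is at least $\varepsilon$ times its unconditional law. Consequently $\mathbb P(E^c\mid\mathcal F_k)\ge\varepsilon\gamma$ for all $k$. By Lévy's zero–one law, the left side tends to $I(E^c)$ almost surely. Hence $\mathbb P(E)=0$. ∎

## C Proof of supplementary results

Both examples below have $\pi_3^*<1-q$ and all $a_{rs}^*\ge2\varepsilon$. Their densities are bounded, are bounded away from zero, and exceed the relevant constant $c$ near zero.

Such parameters satisfy (C1)–(C5). We read (C1) relative to the class $\mathcal H$, so that it requires positive entries of $\pi^*$ and $A^*$. Conditions (C2) and (C3) are immediate, and (C4) follows from $f_i(y)\le1/y$. For (C5), monotone densities near $f_i^*$ are uniformly bounded above and away from zero on $[1/4,1/2]$.

### C.1 Proof of Proposition 3.1

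Let the $\theta_{ij}$ be independent Bernoulli$(1/4)$ variables. Let $f_1^*=f_2^*=f$ be a positive $C^1$ density on $[0,1]$, with $f'<0$ and $M=f(0)>c(1/32,q)$. Put $g=(1+f)/2$. Let $\mathcal H$ consist of $f$ and all non-increasing densities that equal $g$ on $(0,1/2]$. This class is uniformly bounded and compact, and $f$ is an isolated point of it.

**Step 1. Possible limits.** By (B.1) and linear independence, exactly four parameters with densities in $\mathcal H$ are equivalent to $\phi^*$. In each of them the indicators are independent, and each study has either signal probability $1/4$ and density $f$, or signal probability $1/2$ and density $g$.

The likelihood is upper semicontinuous on the compact set $\{\phi\in\overline\Phi:f_1,f_2\in\mathcal H\}$, so it attains its maximum there. By Steps 1–3 of Section A.1, all maximizers approach the set of these four parameters. In particular, they lie in $\Phi$ with probability tending to one.

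**Step 2. The maximizer avoids $\phi^*$.** We first use the method of types. Paths with the same initial state and the same transition counts have equal probability under every $(\pi,A)$. There are at most $4m^{16}$ such classes, so the maximal probabilities of all paths sum to at most $4m^{16}$. Therefore
$$\mathbb E\sup_{\phi:\,f_1=f_2=f}\frac{p_m(\phi)}{p_m(\phi^*)}\le4m^{16}.$$
With probability tending to one, these parameters have log-likelihood ratio at most $17\log m$.

Next divide $(1/2,1)$ into $N=\lfloor\sqrt m\rfloor$ equal intervals. Let $\psi_k$ be one full period of a unit sine wave on the $k$th interval, and zero elsewhere. For a small fixed $a>0$, the function $h=g+(a/N)\sum_k\sigma_k\psi_k$ belongs to $\mathcal H$ for all signs $\sigma_k$. Choose $\sigma_k$ to be the sign of
$$Z_k=\sum_{j=1}^m\frac{\psi_k(Y_{1j})}{1+g(Y_{1j})}.$$
Keeping the indicators independent, give study 1 signal probability $1/2$ and density $h$, and leave study 2 unchanged. For large $m$, the log-likelihood ratio is
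$$\sum_j\log\frac{1+h(Y_{1j})}{1+g(Y_{1j})}\ge\frac aN\sum_k|Z_k|-\frac{a^2m}{N^2}.$$

The density of $Y_{1j}$ is $(1+g)/2$. So $Z_k$ is a sum of independent, bounded, centered terms, with total variance of order $m^{1/2}$ uniformly in $k$. The Berry–Esseen theorem gives $\max_k\mathbb P(|Z_k|\le m^{1/5})\to0$. By Markov's inequality, at least half of the $|Z_k|$ exceed $m^{1/5}$ with probability tending to one. The log-likelihood ratio is then at least $am^{1/5}/2-O(1)$, which exceeds $17\log m$ for large $m$.

Hence $\widehat\phi_m$ approaches the set of the three equivalent parameters other than $\phi^*$. Let $z_m$ be the nearest of them.

**Step 3. The FDR.** Step 1 of Section A.2, applied at each of these three points, gives $m^{-1}\sum_j|\widehat T_j-T_j(z_m)|\to0$ in probability. The posterior signal probability in one study is $f/(3+f)$ when its density is $f$, and $(1+f)/(3+f)$ when its density is $g$. Thus
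$$1-T_j\le\frac M{1+M}\{1-T_j(z_m)\}.\tag{C.1}$$

In particular $T_j(z_m)\le T_j$, so Step 2 of Section A.2 still gives $\widehat R\ge\kappa m$ with probability tending to one. The average of all the $\widehat T_j$ is at least $3/4-o_{\mathbb P}(1)$, so $\widehat R<m$ with probability tending to one. By maximality in (2.3), the average rejected $\widehat T_j$ is then at least $q-1/\widehat R$, whether or not ties are included. Now (3.1) and (C.1) give
$$\liminf\mathrm{FDR}\ge q+\frac{1-q}{1+M}>q.\qquad∎$$

### C.2 Proof of Theorem 3.4

**Step 1. The upper bound.** Fix a pair of studies and condition on its data. Its states form a Markov chain satisfying (B.2) with $\eta=\varepsilon$. The null indicators at sites $i$ and $j$ therefore have covariance at most $(1-\varepsilon)^{|i-j|}$.

Let $V(r)$ count the pairwise nulls among the $r$ smallest statistics. Its conditional variance is $O(m)$, and its conditional mean is within $m\Delta_m$ of $\sum_{j\le r}\widehat T_{(j)}$. Both $V(r)$ and this sum have increments in $[0,1]$. Chebyshev's inequality on a grid of spacing $\lfloor\delta m\rfloor$, for arbitrary $\delta>0$, gives
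$$\max_r\Big|V(r)-\sum_{j\le r}\widehat T_{(j)}\Big|=o_{\mathbb P}(m).$$
By Lemma A.3, $D^{k\ell}(t)$ thus contains $W^{k\ell}(t)+o_{\mathbb P}(m)$ pairwise nulls, uniformly in $t$.

A feature that is null in some study is null for at least $n-1$ pairs. When the output is nonempty, (2.4) therefore bounds its number of false discoveries by
$$\frac1{n-1}\sum_{k<\ell}W^{k\ell}(t)+o_{\mathbb P}(m)\le\frac{nq}2|D(t)|+o_{\mathbb P}(m).$$
In that case we also have $q|D(t)|\ge W^{12}(q_-)$. With probability tending to one, this exceeds a fixed positive multiple of $m$, because $\widehat R^{12}(q_-)\ge\kappa m$ and the limit in Lemma A.3 has no atom at zero. Dividing by $|D(t)|$ proves the bound.

**Step 2. The example.** Fix $\beta$ with $q_-<2\beta<q$. Choose $t_0>2\beta$ close to $2\beta$, and then a small $w\in(0,1-q)$, so that
$$\frac{t_0(1-2\beta)}{1-t_0}<q(1-w).\tag{C.2}$$
In particular $t_0\in(q_-,q)$.

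On $\{0,1\}^n$, put mass $w(1-n\beta)$ on the vector of ones, mass $w\beta$ on each vector with exactly one zero, and mass $1-w$ on the zero vector. Mix in the uniform law with a small weight $\delta$, and call the result $\nu$. At each step, the hidden chain stays in place with probability $1/2$ and is otherwise redrawn from $\nu$. The $p$-values are independent given the states, and every non-null density is
$$f(y)=\delta+(1-\delta)\delta^{-1}I(y\le\delta).$$

The next state of a pair depends only on the current state of that pair, which is the pairwise Markov property assumed by LZC. Each pair has a transition matrix with eigenvalues $1,\frac12,\frac12,\frac12$, whose entries are bounded below independently of $\delta$. Since $f(0+)\to\infty$ as $\delta\to0$, all their hypotheses hold for small $\delta$.

**Step 3. The lower bound.** Fix a pair, and classify features according to whether two, one or none of their two $p$-values are at most $\delta$. Up to $O(\delta)$, these classes have limiting frequencies $w(1-2\beta)$, $2\beta w$ and $1-w$. By (A.2), the odds $(1-T_j)/T_j$ in the three classes have exact orders $\delta^{-1}$, $\delta$ and $\delta^2$.

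So, for small $\delta$, the $T_j$ lie in three separated ranges. The first is within $O(\delta)$ of zero, and the others are within $O(\delta)$ of one. Since $\Delta_m\to0$ in probability,
$$\frac{\widehat R^{k\ell}(t_0)}m=\frac{w(1-2\beta)}{1-t_0}+O(\delta)+o_{\mathbb P}(1).$$
The leading term exceeds $w$. Hence $D^{k\ell}(t_0)$ contains all but $o_{\mathbb P}(m)$ features of the first two classes.

A feature with at most one of its $n$ $p$-values above $\delta$ lies in these two classes for every pair. Thus $|D(t_0)|/m\ge w-O(\delta)-o_{\mathbb P}(1)$. By (C.2), for small $\delta$ the level $t_0$ satisfies (2.5) with probability tending to one. The output then contains $D(t_0)$, because $D(t)$ increases with $t$.

Only a fraction $w(1-n\beta)+O(\delta)+o_{\mathbb P}(1)$ of all features are non-null in every study. Consequently
$$\liminf\mathrm{FDR}\ge n\beta-O(\delta).$$
Letting $\delta\to0$ and then $\beta\uparrow q/2$ proves sharpness. ∎

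The example also locates the gap in Step 3 of Section B.4 of LZC. There each null feature is assigned at random to one of its null pairs, and the probability of assignment to a given null pair is treated as independent of that pair's state. In the example this probability is $1/(n-1)$ for a feature with one zero, but $2/\{n(n-1)\}$ for the zero vector.
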